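\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{Mixed Inputs Are Optimal for Weakly Interfering Gaussian Links that Share a Small MMSE Disturbance Budget at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $K\ge2$ independent transmitters communicates with its own primary receiver at signal-to-noise ratio (SNR) $\snr$. Their signals also reach a secondary receiver, with equal gains and total SNR $\snr_0$. The minimum mean square error (MMSE) of this aggregate interference may not exceed that of a Gaussian signal carrying a fraction $\beta>0$ of the power. For one transmitter, the largest mutual information in the limit of long inputs is the quantity $\cC_\infty$ found by Bustin and Shamai. We prove that for $K$ transmitters the limit is exactly $\cC_\infty-\frac12\log K$ per user, provided that $\snr_0\ge9K^2$ and $\snr_0(\beta+1/\snr)\le1/(7K)$. It is approached by mixed inputs, each the sum of a lattice part and a Gaussian part. The converse holds for arbitrary independent inputs of any length.

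We then let the secondary receiver have a transmitter of its own, which may use any code. Under conditions of the same form, with constants that depend on the secondary SNR, we find the exact trade-off between the secondary rate and the primary sum rate when the secondary rate is close to its single-user capacity. This determines a curved arc on the boundary of the capacity region of the weak many-to-one Gaussian interference channel.
\end{abstract}

\section{Introduction}

We study a Gaussian network in which $K$ transmitters, each with its own primary receiver, are all heard by one secondary receiver:
\begin{subequations}\label{eq:channel}
\begin{align}
Y_k&=\sqrt{\snr}\,X_k+Z_k,\qquad k=1,\dots,K,\\
Y&=\sqrt{\snr_0}\,\bar X+Z_0,\qquad \bar X:=\frac1{\sqrt K}\sum_{k=1}^KX_k.
\end{align}
\end{subequations}
The inputs and the noises are independent vectors in $\mathbb R^n$, and the noises are $\mathcal N(0,\I)$. Throughout the paper, \emph{entropies, mutual informations, divergences, MMSEs and Fisher informations are divided by $n$}. We write
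\begin{align*}
\langle A,B\rangle:=\tfrac1n\E[A^{\mathsf T}B],\qquad \|A\|^2:=\langle A,A\rangle,\qquad \mmse(A|C):=\|A-\E[A|C]\|^2.
\end{align*}

The interference that remains after the secondary receiver subtracts its best estimate is measured by $\mmse(\bar X|Y)$. This leads to the following version of the max-I problem of \cite{Dytso,BS}.

\begin{definition}[$K$-user max-I problem]\label{def:maxI}
For $\beta\in(0,1]$, let
\begin{subequations}
\begin{align}
&\cC_n^{(K)}(\snr,\snr_0,\beta):=\sup\ \frac1K\sum_{k=1}^KI(X_k;Y_k),\\
&\text{s.t. } X_1,\dots,X_K \text{ are independent and } \|X_k\|^2\le1,\\
&\text{and } \mmse(\bar X|Y)\le\frac{\beta}{1+\beta\snr_0}.\label{eq:constraint}
\end{align}
\end{subequations}
\end{definition}

The case $K=1$ was proposed in \cite{BS} and \cite{Dytso} as a step towards the capacity of interference channels. Two difficulties separate it from that goal.
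\begin{enumerate}
\item {\it Several interferers}: the disturbance is a sum of independent signals. Keeping its MMSE small calls for aligned codebooks, and a tight converse must account exactly for the cost of alignment without assuming any structure.
\item {\it An active secondary user}: the MMSE determines the rate of a secondary user whose input is white Gaussian. A secondary code that is adapted to the interference can do better.
\end{enumerate}
The second difficulty is expressed by the following problem.

\begin{definition}[Many-to-one problem]\label{def:IC}
Add to \eqref{eq:channel} a secondary transmitter with input $X_0$ of power at most $P$, and let the secondary receiver observe $Y_0:=Y+X_0$. Each of the $K+1$ transmitters has an independent message for its own receiver. The capacity region is the closure of the set of rate tuples that are achievable with vanishing average error probability. Let $\mathcal R(\beta)$ be the maximum of $\frac1K\sum_{k=1}^KR_k$ over this region, subject to
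\begin{align}
R_0\ge\frac12\log\left(1+\frac{P}{1+\beta\snr_0}\right).\label{eq:R0}
\end{align}
\end{definition}

We solve both problems, the first as $n\to\infty$, when $\snr_0$ is large and $\snr_0(\beta+1/\snr)$ is small. In this regime the interference is weak compared with the primary links, and its permitted residual lies below the noise. The results are exact at finite SNR.

\subsection{Notation}
Logarithms are natural and $g(w):=\frac12\log(2\pi e w)$. The symbols $Z,Z',Z_1,\dots$ denote standard Gaussian vectors, independent of each other and of the signals to which they are added. A Gaussian vector of variance $w$ has law $\mathcal N(0,w\I)$. All random vectors have finite second moments. The score of a vector $A$ with density $p_A$ is $\psi_A:=-\nabla\log p_A$, and its Fisher information is $J(A):=\|\psi_A(A)\|^2$. The conditional versions are $\psi_{A|C}$ and $J(A|C)$. We measure the distance from a Gaussian law by
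\begin{align*}
\Delta_w(A|C):=D\big(P_{A|C}\,\big\|\,\mathcal N(0,w\I)\,\big|\,P_C\big),
\end{align*}
and write $\Delta_w(A)$ when there is no conditioning.

\section{Past Work and Paper Contributions}

We use the I-MMSE relationship and the formula for the derivative of the MMSE in their additive-noise forms.

\begin{prop}[\cite{GSV,GWSV,BPPS}]\label{prop:IMMSE}
For any $S$ and $t>0$, the vector $S_t:=S+\sqrt t\,Z$ satisfies
\begin{align*}
\E[S|S_t]&=S_t-t\psi_{S_t}(S_t), & \nabla\psi_{S_t}(S_t)&=t^{-1}\I-t^{-2}\cov(S|S_t),\\
\frac{d}{dt}h(S_t)&=\frac12J(S_t), & \frac{d}{dt}J(S_t)&=-\frac1n\E\,\Tr\big[(\nabla\psi_{S_t}(S_t))^2\big],
\end{align*}
and $\mmse(S|S_t)=t-t^2J(S_t)$.
\end{prop}

Define
\begin{align}
b(t):=\frac1{J(S_t)}-t,\qquad \cH(t):=h(S_t)-g\big(t+b(t)\big).\label{eq:bH}
\end{align}
Then $\mmse(S|S_t)=tb(t)/(t+b(t))$, so $b(t)$ is the variance of the Gaussian signal that has the same MMSE as $S$. The single-crossing point property (SCPP) takes the following form.

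\begin{prop}[SCPP \cite{GWSV,BPPS}]\label{prop:SCPP}
The function $b(t)$ is nonnegative and nondecreasing.
\end{prop}

We also need some standard facts. Parts (a) and (b) below follow from the definition of divergence, the chain rule and data processing.

\begin{prop}\label{prop:facts}
\leavevmode
\begin{itemize}
\item[(a)] $h(A|C)=g(w)+\frac{\|A\|^2-w}{2w}-\Delta_w(A|C)$.
\item[(b)] Both $\Delta_w(A|C)$ and $I(A;C'|C)$ are at most $\Delta_w(A|C,C')$. Moreover, with $Z$ independent of $(A,C)$,
\begin{align*}
\Delta_{w+w'}(A+B|C)\le\Delta_w(A|C)+\Delta_{w'}(B|A,C),\qquad \Delta_s(A+\sqrt sZ|C)\le\frac{\|A\|^2}{2s}.
\end{align*}
\item[(c)] (Entropy power inequality \cite{DCT}.) If the $A_j$ are independent and $w=\sum_jw_j$, then $h(\sum_jA_j)-g(w)\ge\sum_j\frac{w_j}{w}\big(h(A_j)-g(w_j)\big)$. For zero-mean vectors this reads $\Delta_w(\sum_jA_j)\le\sum_j\frac{w_j}{w}\Delta_{w_j}(A_j)$.
\item[(d)] (Logarithmic Sobolev inequality \cite{Gross}.) $\Delta_w(A|C)\le\frac w2\|\psi_{A|C}(A)-A/w\|^2$. Equivalently, $h(A|C)\ge g(w)-\frac12\big(wJ(A|C)-1\big)$.
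\item[(e)] (Transportation inequality \cite{Talagrand}, applied given $C$.) There is a Gaussian vector $G$ of variance $w$, independent of $C$, with $\|A-G\|^2\le2w\Delta_w(A|C)$.
\item[(f)] (Score projection \cite{Stam}.) If $A,B$ are independent and $J(A)<\infty$, then $\E[\psi_A(A)|A+B]=\psi_{A+B}(A+B)$.
\end{itemize}
\end{prop}

For $K=1$ and $\snr\ge\snr_0$, Bustin and Shamai \cite{BS} showed that $\cC_n^{(1)}$ is bounded by, and converges to,
\begin{align}
\cC_\infty(\snr,\snr_0,\beta):=\frac12\log(1+\beta\snr)+\frac12\log\frac{1+\snr_0}{1+\beta\snr_0}.\label{eq:Cinf}
\end{align}
Bounds for finite $n$ were given in \cite{Dytso,MMPE}. For $n=1$, it was shown in \cite{Dytso} that the \emph{mixed inputs} of \cite{TIN}, which are sums of a discrete and a Gaussian variable, are optimal to within a doubly logarithmic gap.

For $K\ge2$, one can reveal all inputs but one to the secondary receiver. When $K\beta\le1$ this gives the upper bound $\cC_\infty(\snr,\snr_0/K,K\beta)$. In the regime that we solve, that bound is too large by
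\begin{align*}
\frac12\log\frac{1+K\beta\snr}{1+\beta\snr}+\frac12\log\frac{K+\snr_0}{1+\snr_0}.
\end{align*}
On the achievability side, lattice codes let a receiver decode a sum of $K$ codewords at rate $\frac12\log\frac{1+\snr_0}{K}$ \cite{Wilson,NG}.

Bresler, Parekh and Tse \cite{BPT} used lattice alignment to find the capacity region of the many-to-one channel to within a number of bits that depends on $K$. Exact results are known when the interference is strong enough to be removed at no cost \cite{SJVJ,ZG}, and for the sum rate when it is weak enough to be treated as noise \cite{AV}. For one interferer, the corner at which the secondary user attains its capacity was studied through the MMSE in \cite{BPS} and determined by Polyanskiy and Wu \cite{PW}. Gohari and Nair \cite{GN} bounded the slope of the boundary there. We know of no earlier exact result, for several weak interferers, on a part of the boundary where the interference is partly decoded and partly treated as noise.

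Several of our tools have precedents. Auxiliary receivers are used as in \cite{GN}, and the transportation inequality as in \cite{PW}. Tao \cite{Tao} showed that adding two independent copies of an integer-valued variable of large entropy increases the entropy by at least $\frac12\log2-o(1)$. The term $\frac12\log K$ below is a relative of this fact. Eldan, Lehec and Shenfeld \cite{ELS} showed that near equality in the logarithmic Sobolev inequality forces a law to be close to a Gaussian mixture. Our passage from a Stein identity to a Fisher information bound adapts an argument from \cite{LNP}. For the second-order converse of the Gaussian broadcast channel, Tan \cite{Tan} constructed a noisy auxiliary observation that gives relative entropy control of the conditional outputs. Proposition~\ref{prop:genie} is a construction of the same kind.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:main} states the results.
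\begin{itemize}
\item Theorem~\ref{thm:ineq} bounds the mutual informations of independent inputs in terms of the entropy and the MMSE of their sum, when that MMSE is small.
\item Theorem~\ref{thm:maxI} finds $\lim_n\cC_n^{(K)}$ under the conditions \eqref{eq:regime1}.
\item Theorem~\ref{thm:IC} finds $\mathcal R(\beta)$ under the conditions \eqref{eq:regime2}.
\end{itemize}
Section~\ref{sec:score} splits an arbitrary input into two parts that imitate a mixed input, and proves Theorem~\ref{thm:ineq}. Section~\ref{sec:rate} shows that a secondary rate near capacity, whatever the code, forces an MMSE constraint, and proves Theorem~\ref{thm:IC}. The remaining proofs are in the appendices.

\section{Main Results}\label{sec:main}

\subsection{max-I problem: an upper bound for independent inputs}

\begin{theorem}\label{thm:ineq}
Let $K\ge2$, let $X_1,\dots,X_K$ be independent with zero mean, and define $b(\cdot)$ and $\cH(\cdot)$ by \eqref{eq:bH} for $S=\sum_kX_k$. Let $\tau>0$, $0<r\le u$ and $\Sigma\ge9K^2u$. If $K\tau+b(r)\le\frac{r}{7K}$, then
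\begin{align}
\frac1K\sum_{k=1}^KI(X_k;X_k+\sqrt\tau Z)\le\frac12\log\Big(1+\frac{b(r)}{K\tau}\Big)+\cH(r)-\frac12\log K+\frac12\Delta_{\Sigma+u}(S_u).\label{eq:ineq}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof1}.
\end{IEEEproof}

To interpret \eqref{eq:ineq}, suppose that the inputs are mixed and that the sum of their discrete parts can be decoded from $S_r$. Then $b(r)$ is the total Gaussian variance, and $\cH(r)$ is the entropy of the discrete sum. The theorem says that this entropy exceeds the average entropy of the discrete summands by at least $\frac12\log K$, unless $S$ is visibly non-Gaussian at noise level $u$. The theorem itself assumes no such structure.

\subsection{max-I problem: achievability with mixed inputs}

\begin{prop}\label{prop:ach}
If $\snr\ge\snr_0>0$ and $0<\beta<1$, then
\begin{align*}
\liminf_{n\to\infty}\cC_n^{(K)}(\snr,\snr_0,\beta)\ge\cC_\infty(\snr,\snr_0,\beta)-\tfrac12\log K.
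\end{align*}
It suffices to use inputs that are sums of a Gaussian vector and an independent vector supported on a coset of a common lattice.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:ach}, which combines known lattice techniques.
\end{IEEEproof}

\subsection{max-I problem: the exact limit}

\begin{theorem}\label{thm:maxI}
Let $K\ge2$ and $\beta>0$, and suppose that
\begin{align}
\snr_0\ge9K^2,\qquad \snr_0\Big(\beta+\frac1{\snr}\Big)\le\frac1{7K}.\label{eq:regime1}
\end{align}
Then $\cC_n^{(K)}(\snr,\snr_0,\beta)\le\cC_\infty(\snr,\snr_0,\beta)-\frac12\log K$ for every $n$, with equality in the limit $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Center the inputs and multiply them by $\sqrt{\snr_0/K}$. With $S$ their sum, we have
\begin{align}
\|S\|^2\le\snr_0,\qquad I(X_k;Y_k)=I(X_k;X_k+\sqrt\tau Z),\qquad \tau:=\frac{\snr_0}{K\snr},\label{eq:scaling}
\end{align}
and \eqref{eq:constraint} becomes $b(1)\le\beta\snr_0$. Apply Theorem~\ref{thm:ineq} with $r=u=1$ and $\Sigma=\snr_0$. By Proposition~\ref{prop:facts}(a), $h(S_1)+\Delta_{1+\snr_0}(S_1)\le g(1+\snr_0)$. Hence
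\begin{align*}
\frac1K\sum_kI(X_k;Y_k)\le\frac12\log\frac{1+b(1)/(K\tau)}{1+b(1)}+\frac12\log\frac{1+\snr_0}{K}.
\end{align*}
The right side increases with $b(1)$ because $K\tau<1$. Setting $b(1)=\beta\snr_0$ gives the upper bound, and Proposition~\ref{prop:ach} gives the limit.
\end{IEEEproof}

Some restriction on $\beta$ is necessary. At $\beta=1$ the constraint is inactive, and the value is $\cC_\infty$ with no loss.

\subsection{Many-to-one problem: an arc of the capacity region}

\begin{theorem}\label{thm:IC}
For every $P>0$ there is a constant $c(P)>0$ with the following property. Let $K\ge2$ and $\beta>0$, and suppose that
\begin{align}
\snr_0\ge9K^2(P+2),\qquad \snr_0\Big(\beta+\frac1{\snr}\Big)<\frac{c(P)}{K}.\label{eq:regime2}
\end{align}
Then
\begin{align}
\mathcal R(\beta)=\frac12\log(1+\beta\snr)+\frac12\log\frac{1+P+\snr_0}{1+P+\beta\snr_0}-\frac12\log K.\label{eq:arc}
\end{align}
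\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof3}.
\end{IEEEproof}

As $\beta$ varies, \eqref{eq:R0} with equality and \eqref{eq:arc} trace a curved arc of the boundary. The arc ends where $R_0=\frac12\log(1+P)$. The right side of \eqref{eq:arc} is $\cC_\infty\big(\snr,\frac{\snr_0}{1+P},\beta\big)-\frac12\log K$. On this arc, therefore, the interference channel reduces exactly to the max-I problem. We have not optimized $c(P)$, and the value that the proof gives is very small.

\section{Properties of the score decomposition}\label{sec:score}

Given an input $X$ and numbers $t,v>0$, put
\begin{align}
V:=X+\sqrt tZ,\qquad F:=v\,\psi_V(V),\qquad U:=V-F,\qquad \bH:=\I-v\nabla\psi_V(V).\label{eq:decomp}
\end{align}
We call $U$ the coarse part and $F$ the fine part. The symmetric matrix $\bH$ is the Jacobian of $U$ as a function of $V$. If $X$ is a mixed input with Gaussian variance $v-t$ and a decodable discrete part, then $U$ is essentially that discrete part and $\bH$ essentially vanishes. By Proposition~\ref{prop:IMMSE},
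\begin{align}
\xi&:=\|F\|^2-v=v^2J(V)-v=-\langle U,F\rangle,\label{eq:xi}\\
\chi&:=\tfrac1n\E\,\Tr[\bH^2]=1-2vJ(V)-v^2\tfrac{d}{dt}J(V).\label{eq:chi}
\end{align}
Since $\psi_V(V)=\E[Z|V]/\sqrt t$ and $\cov(X|V)=t\,\cov(Z|V)$, both $F$ and $\bH$ have moments of all orders, and $\E F=0$.

After smoothing, the fine parts are nearly Gaussian and nearly independent of the coarse parts. It is essential for an exact converse that the error is \emph{linear} in $\chi$.

\begin{prop}\label{prop:gauss}
Apply \eqref{eq:decomp} to $\ell$ independent inputs, with independent noises and the same $t$ and $v$. Let $|c_j|\le c$, $\epsilon>0$, $s>0$, $w:=\ell v+s$, and
\begin{align*}
A:=\sum_{j=1}^\ell c_jU_j+\sqrt\epsilon\,Z',\qquad B:=\sum_{j=1}^\ell F_j+\sqrt s\,Z''.
\end{align*}
Then
\begin{align*}
2w\,\Delta_w(B|A)\le v^2\Big(\frac{c^2}{\epsilon}+\frac1s\Big)\,\ell\sum_{j=1}^\ell\chi_j.
\end{align*}
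\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:ineq}. The theorem is invariant under scaling, so we take $r=1$. Then $u\ge1$ and $b:=b(1)\le\frac1{14}$. Decompose each $X_k$ with
\begin{align*}
v=v(t):=t+b/K.
\end{align*}
From now on $\xi=\xi(t)$ and $\chi=\chi(t)$ denote the averages of the $\xi_k$ and of the $\chi_k$, and $U:=\sum_kU_k$. A subscript $-k$ denotes a sum over $j\ne k$. Define
\begin{align*}
\phi(t):=\frac1K\sum_kh(X_k+\sqrt tZ)-g(v(t)).
\end{align*}
By Proposition~\ref{prop:IMMSE}, \eqref{eq:xi} and \eqref{eq:chi},
\begin{align}
\phi'=\frac{\xi}{2v^2},\qquad \xi'=-\chi\le0.\label{eq:ode}
\end{align}

For $t\le1/K$, realize $S_1$ as $Y=\sum_kV_k+\sqrt{1-Kt}\,Z$. Then $\|Y-U\|^2=1+b+K\xi$. Proposition~\ref{prop:facts}(f) gives $\E[Y-U|Y]=(1+b)\psi_Y(Y)$, whose squared norm is $1+b$. Therefore
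\begin{align}
\mmse(U|Y)=K\xi(t),\qquad\text{and so}\qquad \xi(t)\ge0\quad\text{for }t\le1/K.\label{eq:stam}
\end{align}

Now fix $t\le\frac1{2K}$. We introduce auxiliary outputs in which the gain of one user is lowered and the other gains are raised. For $\rho\in(0,1)$ let
\begin{gather*}
p:=\frac{\Sigma-b}{K},\qquad q:=\frac{Kp}{K-1},\qquad c_\rho:=1+\frac{\rho}{K-1},\qquad \sigma_\rho^2:=q\rho(1-\rho),\\
W_k^\rho:=(1-\rho)U_k+\sigma_\rho Z_k^\rho,\qquad M_k^\rho:=W_k^\rho+c_\rho U_{-k},
\end{gather*}
where the noises $Z_k^\rho$ are independent of everything above. Put
\begin{align*}
\Gamma(\rho):=\frac1K\sum_k\big[I(U_k;W_k^\rho)-I(Y;M_k^\rho)\big].
\end{align*}
We use only $\rho_0:=\frac12$ and $\rho_1:=\frac1{4K+3}$. Since $\frac{(K-1)(4K+3)^2}{4K+1}<4K^2+K-4\le\frac{65}{16}K^2$,
\begin{align}
s_1:=q\rho_1(1-2\rho_1)-u-b\ge\frac{16(9K^2u-b)}{65K^2}-u-b>1.\label{eq:s1}
\end{align}
It follows that $q\rho_1\ge\sigma_{\rho_1}^2\ge2$, that $q\ge22$, and that $c_\rho^2\le\sigma_\rho^2$ for both values of $\rho$.

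\begin{prop}[Fine scale]\label{prop:fine}
For $\rho\in\{\rho_0,\rho_1\}$,
\begin{align*}
\phi\big(t+\tfrac1{2K}\big)\le\cH(1)+\Gamma(\rho)+K(K-1)\xi+\tfrac12K(K-1)(2K+5)v^2\chi.
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:fine}.
\end{IEEEproof}

\begin{prop}[Coarse scale]\label{prop:coarse}
\begin{align*}
\frac{\Gamma(\rho_0)+\Gamma(\rho_1)}{2}\le-\tfrac12\log K+\tfrac12\Delta_{\Sigma+u}(S_u)+K\xi+\tfrac12K^2(2K+5)v^2\chi.
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:coarse}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:ineq}}\label{sec:proof1}
The claim \eqref{eq:ineq} is equivalent to
\begin{align*}
\phi(\tau)\le\phi^*:=\cH(1)-\tfrac12\log K+\tfrac12\Delta_{\Sigma+u}(S_u).
\end{align*}
By \eqref{eq:ode} and \eqref{eq:stam}, $\phi$ is nondecreasing on $(0,1/K]$. Average Proposition~\ref{prop:fine} over the two values of $\rho$ and apply Proposition~\ref{prop:coarse}. Since $\frac12K(2K-1)(2K+5)\le2K^4$, we obtain
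\begin{align}
\phi(t)\le\phi^*+K^2\xi(t)-2K^4v(t)^2\xi'(t),\qquad \tau\le t\le\tfrac1{2K}.\label{eq:diffineq}
\end{align}

It remains to absorb the two error terms into the growth of $\phi$. Use the variable $z:=1/v(\tau)-1/v(t)$. Because $1/v(\tau)\ge7K^2$ and $1/v(\frac1{2K})\le2K\le K^2$, the range of $z$ contains $[0,6K^2]$. Let $f(z):=\phi(t)-\phi(\tau)$. Then $f(0)=0$, $f'=\xi/2\ge0$ and $f''=v^2\xi'/2\le0$.

Suppose that $\phi(\tau)>\phi^*$. Then \eqref{eq:diffineq} gives $f<2K^2f'-4K^4f''$. Put $d:=f'(4K^2)$. On $[4K^2,6K^2]$, concavity and monotonicity give $f\ge4K^2d$ and $f'\le d$. Hence $2K^2d<-4K^4f''$ on this interval. Integrating over it yields
\begin{align*}
4K^4d<4K^4\big(d-f'(6K^2)\big)\le4K^4d,
\end{align*}
which is impossible. Thus $\phi(\tau)\le\phi^*$. \hfill$\blacksquare$

\section{When does a rate guarantee imply an MMSE constraint}\label{sec:rate}

In this section $S$ is arbitrary and $Y=S_1$. The input $X_0$ is independent of $(S,Y)$, with zero mean and $\|X_0\|^2\le P$, and $Y_0=Y+X_0$. Define $b^*\ge0$ by
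\begin{align}
I(X_0;Y_0)=h(Y_0)-h(Y)=\frac12\log\Big(1+\frac{P}{1+b^*}\Big).\label{eq:bstar}
\end{align}
If $X_0$ is white Gaussian, the SCPP gives $b(1)\le b^*$. This can fail for other inputs, for instance when $X_0$ water-fills against colored interference. For small $b^*$, however, the constraint does hold at a lower noise level that depends only on $P$.

\begin{prop}\label{prop:rate}
There are constants $r\in(0,\frac14)$, $\delta>0$ and $L<\infty$, depending only on $P$, such that $b^*\le\delta$ implies $y:=b^*-b(r)\ge0$ and, for every $w>0$,
\begin{align*}
b(1)-b(r)\le Ly,\qquad \Delta_{w+1}(S_{P+2})\le\Delta_w(Y_0)+Ly.
\end{align*}
\end{prop}

The proof uses side information that makes $Y$ nearly Gaussian. Let $\nu\in[1,2]$ and $x\ge0$. We call a random vector $T$ a \emph{$(\nu,x)$-genie} if $(T,Y)$ is independent of $X_0$ and, for some function $m=m(T)$,
\begin{align}
\|Y-m\|^2\le\nu+x,\qquad h(Y|T)\ge g(\nu)-x.\label{eq:genie}
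\end{align}

\begin{prop}\label{prop:genie}
If $0<t\le\frac14$ and $b(t)\le t$, then there is a $(\nu,x)$-genie with
\begin{align*}
\nu=1+b(t),\qquad x=30\big[b(4t)-b(t)+tb'(t)\big].
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:genie}.
\end{IEEEproof}

\begin{prop}\label{prop:compare}
There is a constant $L_0\ge1$, depending only on $P$, with the following property. If a $(\nu,x)$-genie exists, then $d:=\frac12\log(1+P/\nu)-I(X_0;Y_0)+2x$ is nonnegative and, for every $w>0$,
\begin{align*}
\frac1\nu-\frac1{1+b(1)}\le L_0d,\qquad \Delta_{w+1}(S_{P+2})\le\Delta_w(Y_0)+L_0d.
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rate}]
Let $\gamma_0:=\frac{P}{4(P+2)}$ and $\varepsilon:=\frac{\gamma_0}{16L_0}$, and define $r$ by $\log\frac1{4r}=90/\varepsilon$.

The choice $T=m=S$ is a $(1,0)$-genie, and for it $d\le b^*/2$. Proposition~\ref{prop:compare} gives $\frac{b(1)}{1+b(1)}\le L_0b^*/2$. With $\delta:=r/L_0$ we therefore have $b(1)\le r$.

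Put $\Theta:=b(1)-b(r)$. Since $b$ is nondecreasing,
\begin{align*}
\int_r^{1/4}\big[b(4t)-b(t)+tb'(t)\big]\frac{dt}{t}\le(1+\log4)\Theta\le3\Theta.
\end{align*}
Hence, for some $t\in[r,\frac14]$, Proposition~\ref{prop:genie} supplies a genie with $\nu=1+b(t)$ and $x\le\varepsilon\Theta$. It applies because $b(t)\le b(1)\le r\le t$.

Let $d\ge0$ now refer to this genie, and let $a:=b(t)-b(r)\ge0$. Proposition~\ref{prop:compare} gives $b(1)-b(t)\le4L_0d$, so $\Theta\le4L_0(a+d)$. By \eqref{eq:bstar} and the mean value theorem, $d=\gamma(b^*-b(t))+2x$ for some $\gamma\in[\gamma_0,\frac12]$. Therefore
\begin{align*}
y=a+\frac{d-2x}{\gamma}\ge a+d-\frac{2\varepsilon}{\gamma_0}\Theta\ge\frac{a+d}{2}.
\end{align*}
Thus $y\ge0$, $\Theta\le8L_0y$ and $d\le2y$. The claims follow with $L:=8L_0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:IC}}\label{sec:proof3}
Take $r,\delta,L$ from Proposition~\ref{prop:rate}, and set $c(P):=\min\{\delta,\ r/7,\ (1+L+L/r)^{-1}\}$. We use the scaling \eqref{eq:scaling}, under which the second condition in \eqref{eq:regime2} reads $K\tau+\beta\snr_0<c(P)/K$.

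{\it Achievability.} Take the inputs of Proposition~\ref{prop:ach}, with $\snr_0/(1+P)$ in place of $\snr_0$. Their MMSE constraint says that $b(1+P)\le\beta\snr_0$. Let $X_0$ be Gaussian of variance $P$. By Propositions~\ref{prop:IMMSE} and~\ref{prop:SCPP},
\begin{align*}
I(X_0;Y_0)=\frac12\int_1^{1+P}\frac{dt}{t+b(t)}\ge\frac12\log\Big(1+\frac{P}{1+\beta\snr_0}\Big).
\end{align*}
Random coding over blocks of length $n$, with single-user decoding, achieves the rates $I(X_k;Y_k)$ for $k=0,\dots,K$. Hence $\mathcal R(\beta)$ is at least the right side of \eqref{eq:arc}.

{\it Converse.} Consider centered independent inputs that satisfy the power constraints and $K\tau+b^*<c(P)/K$. Proposition~\ref{prop:rate} gives $b(r)=b^*-y$ with $y\ge0$. So Theorem~\ref{thm:ineq} applies with this $r$, with $u=P+2$ and with $\Sigma=\snr_0$. We bound its terms. By concavity of the logarithm,
\begin{align*}
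\frac12\log\Big(1+\frac{b(r)}{K\tau}\Big)\le\frac12\log\Big(1+\frac{b^*}{K\tau}\Big)-\frac{y}{2(K\tau+b^*)}.
\end{align*}
Since $\cH'(t)=-\frac{b'(t)}{2(t+b(t))}$, we have $\cH(r)\le\cH(1)+\frac{Ly}{2r}$. From \eqref{eq:bstar} and $b(1)\ge b^*-y\ge0$,
\begin{align*}
\cH(1)\le h(Y)-g(1+b^*)+\frac y2=h(Y_0)-g(1+P+b^*)+\frac y2.
\end{align*}
With $w:=1+P+\snr_0$, Propositions~\ref{prop:rate} and~\ref{prop:facts}(a) give
\begin{align*}
h(Y_0)+\tfrac12\Delta_{w+1}(S_{P+2})\le g(w)+\tfrac12Ly.
\end{align*}
The total coefficient of $y$ is $\frac12\big(1+L+\frac Lr-\frac1{K\tau+b^*}\big)$, which is negative. Hence
\begin{align}
\frac1K\sum_{k=1}^KI(X_k;Y_k)\le\frac12\log\Big(1+\frac{b^*}{K\tau}\Big)+\frac12\log\frac{1+P+\snr_0}{1+P+b^*}-\frac12\log K.\label{eq:ICconv}
\end{align}

Now take codes with vanishing error probability whose rates approach a point satisfying \eqref{eq:R0}. Fano's inequality gives $R_k\le I(X_k;Y_k)+o(1)$ for $k=0,\dots,K$, so $\limsup b^*\le\beta\snr_0$. Since \eqref{eq:regime2} is strict, \eqref{eq:ICconv} eventually applies. Its right side is continuous and increasing in $b^*$, and equals \eqref{eq:arc} at $b^*=\beta\snr_0$. \hfill$\blacksquare$

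\section{Conclusion}
At high SNR, with weak interference and a small MMSE budget, each of $K$ independent transmitters loses exactly $\frac12\log K$ relative to a single transmitter, and long mixed inputs are optimal. Under conditions of the same form, this value also gives the trade-off between the secondary rate and the primary sum rate in the many-to-one interference channel. Larger budgets, lower SNR and unequal gains are not covered by our results.

\appendices

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
We use lattice averaging as in \cite{Loeliger}, with the Gaussian dither of \cite{CDL}. Work in the scaling \eqref{eq:scaling}, where $\tau\le1$ and each input has power at most $\snr_0/K$. Fix $0<b<\beta\snr_0$ and $0<p<(\snr_0-b)/K$. Let $X_k=A_k+G_k$, where the $A_k$ and $G_k$ are independent Gaussian vectors of variances $p$ and $b/K$. Let $A:=\sum_kA_k$ and $w:=\tau+b/K$. Then
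\begin{align*}
\alpha_1:=\mmse(A_k|Y_k)=\frac{pw}{p+w}\le\frac{Kp(1+b)}{Kp+1+b}=\mmse(A|Y)=:\alpha_0.
\end{align*}
Fix $\alpha>\alpha'>\alpha_0$. By Siegel's theorem \cite{Siegel}, for $n\ge2$ there is a random lattice $\Lambda$ of covolume $e^{ng(\alpha)}$ such that
\begin{align}
\E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=e^{-ng(\alpha)}\int f\qquad\text{for all measurable }f\ge0.\label{eq:siegel}
\end{align}
Draw $\Lambda$ independently of the rest, and let $\Omega:=(\Lambda,A_1\bmod\Lambda,\dots,A_K\bmod\Lambda)$. Given $\Omega$, the $X_k$ are independent inputs of the stated form.

{\it MMSE.} The coset $A+\Lambda$ is determined by $\Omega$. Let $\hat A$ be its point within distance $\sqrt{n\alpha'}$ of $\E[A|Y]$ if there is exactly one, and let $\hat A:=\E[A|Y]$ otherwise. A ball of this radius has volume at most $e^{ng(\alpha')}$. By the law of large numbers and \eqref{eq:siegel}, $\Pr(\hat A\ne A)\to0$. Since $|A-\hat A|\le|A-\E[A|Y]|+\sqrt{n\alpha'}$, the Cauchy--Schwarz inequality gives $\|A-\hat A\|\to0$.

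Estimate $S$ by $\hat A+\frac{b}{1+b}(Y-\hat A)$. The error is $\frac{A-\hat A}{1+b}$ plus a Gaussian vector of variance $\frac b{1+b}$ that is independent of $\Omega$. So the conditional law given $\Omega$ satisfies \eqref{eq:constraint} with probability tending to one.

{\it Mutual information.} Let $\varphi$ be the density of $E:=A_k-\E[A_k|Y_k]$. Given $(Y_k,\Lambda)$, the density of $A_k\bmod\Lambda$ at its actual value is $\sum_{\lambda\in\Lambda}\varphi(E+\lambda)$. Jensen's inequality and \eqref{eq:siegel} give
\begin{align*}
I(\Omega;Y_k)=I(A_k\bmod\Lambda;Y_k|\Lambda)\le g(\alpha)+\tfrac1n\E\log\big(\varphi(E)+e^{-ng(\alpha)}\big)\to g(\alpha)-g(\alpha_1).
\end{align*}
Hence $I(X_k;Y_k|\Omega)=I(X_k;Y_k)-I(\Omega;Y_k)\ge\frac12\log\frac{pw}{\tau\alpha}-o(1)$.

{\it Choice of $\Omega$.} The conditional powers converge in $L^2$ to $p+b/K<\snr_0/K$. Each conditional mutual information is at most the conditional power divided by $2\tau$, and is therefore uniformly integrable. So some value of $\Omega$ meets all the constraints and has average mutual information at least $\frac12\log\frac{pw}{\tau\alpha}-o(1)$. Finally, let $\alpha\to\alpha_0$, $Kp+b\to\snr_0$ and $b\to\beta\snr_0$.

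\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
Let $\varphi=\varphi(A,B)$ be a smooth, compactly supported function with values in $\mathbb R^n$. Write $D_A\varphi$ and $D_B\varphi$ for its Jacobians. The Jacobians of $U_j$ and $F_j$ with respect to $V_j$ are $\bH_j$ and $\I-\bH_j$. Integration by parts in $V_j$ and in $Z''$ gives
\begin{align*}
\E[F_j^{\mathsf T}\varphi]=v\,\E\,\Tr\big[c_j(D_A\varphi)\bH_j+(D_B\varphi)(\I-\bH_j)\big],\qquad \E[\sqrt sZ''^{\mathsf T}\varphi]=s\,\E\,\Tr[D_B\varphi].
\end{align*}
The matrices $\bH_j$ are symmetric and independent of $(Z',Z'')$. Gaussian integration by parts therefore also gives
\begin{align*}
\E\,\Tr[(D_A\varphi)\bH_j]=\frac{\E[\varphi^{\mathsf T}\bH_jZ']}{\sqrt\epsilon},\qquad \E\,\Tr[(D_B\varphi)\bH_j]=\frac{\E[\varphi^{\mathsf T}\bH_jZ'']}{\sqrt s}.
\end{align*}
Summing over $j$, we find
\begin{align*}
\E[(B-\Xi)^{\mathsf T}\varphi]=w\,\E\,\Tr[D_B\varphi],\qquad \Xi:=v\sum_j\bH_j\Big(\frac{c_jZ'}{\sqrt\epsilon}-\frac{Z''}{\sqrt s}\Big).
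\end{align*}
The pair $(A,B)$ has a smooth positive density, so this identity says that $w\,\psi_{B|A}(B)=B-\E[\Xi|A,B]$. Proposition~\ref{prop:facts}(d) now gives $2w\Delta_w(B|A)\le\|\Xi\|^2$. By the Cauchy--Schwarz inequality, $\|\Xi\|^2\le v^2(c^2/\epsilon+1/s)\,\ell\sum_j\chi_j$.

\section{Proof of Proposition~\ref{prop:fine}}\label{app:fine}
Split the noise in $Y$ as
\begin{align}
Y=\sum_jV_j+G'+G'',\label{eq:split}
\end{align}
where $G'$ and $G''$ are independent Gaussian vectors of variances $\frac1{2K}$ and $1-Kt-\frac1{2K}\ge\frac14$. Fix $k$, write $W=W_k^\rho$ and $M=M_k^\rho$, and put
\begin{align*}
\tilde V:=V_k+G',\qquad T:=\tilde V+U_{-k},\qquad N:=F_{-k}+G''.
\end{align*}
Then $Y=T+N$. Let $\tilde v:=v+\frac1{2K}$ and $w:=1+b-\tilde v\ge\frac{K-1}K$. Note that $w$ equals $(K-1)v$ plus the variance of $G''$.

The pair $(\tilde V,W)$ is independent of $U_{-k}$, and $M$ is a function of $(W,U_{-k})$. Hence
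\begin{align*}
h(\tilde V)=I(\tilde V;W)+h(T|W,U_{-k})\le I(U_k;W)+h(T|M).
\end{align*}
Expanding $h(T,N|M)=h(Y,N|M)$ in two ways gives
\begin{align}
h(\tilde V)\le I(U_k;W)-I(Y;M)+h(Y)+h(N|Y)-h(N|T,M).\label{eq:chain}
\end{align}

We have $\|N\|^2=w+\xi_{-k}$, and $\E[N|Y]=w\psi_Y(Y)$ by Proposition~\ref{prop:facts}(f). So $\mmse(N|Y)=\frac{w\tilde v}{1+b}+\xi_{-k}$. Apply Proposition~\ref{prop:facts}(a) to $N-\E[N|Y]$ with variance $\frac{w\tilde v}{1+b}$, and to $N$ with variance $w$. This gives
\begin{align}
h(N|Y)-h(N|T,M)\le g(\tilde v)-g(1+b)+\frac{\xi_{-k}}{2\tilde v}+\Delta_w(N|T,M).\label{eq:Nterms}
\end{align}

The pair $(T,M)$ is a function of $V_k$ and the two observations $U_{-k}+G'$ and $U_{-k}+(\sigma_\rho/c_\rho)Z_k^\rho$. The vector $V_k$ is independent of these observations and of $N$. The two observations are equivalent to a single observation of $U_{-k}$ in Gaussian noise of variance $\epsilon$, where $1/\epsilon=2K+c_\rho^2/\sigma_\rho^2\le2K+1$. Propositions~\ref{prop:facts}(b) and~\ref{prop:gauss} yield
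\begin{align*}
\Delta_w(N|T,M)\le\frac{v^2}{2w}(2K+5)(K-1)\chi_{-k}\le\frac12K(2K+5)v^2\chi_{-k}.
\end{align*}
Insert this bound and \eqref{eq:Nterms} into \eqref{eq:chain}, and average over $k$. The averages of $\xi_{-k}$ and $\chi_{-k}$ are $(K-1)\xi\ge0$ and $(K-1)\chi$. Since $\frac1{2\tilde v}\le K$, the claim follows.

\section{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}
Let $E:=U-\E[U|Y]$, so that $\|E\|^2=K\xi$ by \eqref{eq:stam}. Let $D_k:=\frac{U_{-k}}{K-1}-U_k$, so that $\sum_kD_k=0$. Then
\begin{align*}
M_k^\rho=U+\rho D_k+\sigma_\rho Z_k^\rho,\qquad Q_k^\rho:=M_k^\rho-\E[U|Y]=E+\rho D_k+\sigma_\rho Z_k^\rho.
\end{align*}
Assign to $W_k^\rho$, $M_k^\rho$ and $Q_k^\rho$ the reference variances
\begin{align*}
(1-\rho)c_\rho p=(1-\rho)^2p+\sigma_\rho^2,\qquad Kc_\rho p=Kp+q\rho,\qquad q\rho,
\end{align*}
respectively. With these variances, let $\Delta^W(\rho)$, $\Delta^M(\rho)$ and $\Delta^Q(\rho)$ be the averages over $k$ of $\Delta(W_k^\rho)$, $\Delta(M_k^\rho)$ and $\Delta(Q_k^\rho|Y)$.

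{\it Step 1: an identity for $\Gamma$.} Define $e$ by $\frac1K\sum_j\|U_j\|^2=p(1+e)$. The $U_j$ are independent with zero mean, and the cross terms with $D_k$ cancel on averaging over $k$. So the average second moments of $W_k^\rho$, $M_k^\rho$ and $Q_k^\rho$, divided by their reference variances, are
\begin{align*}
1+\frac{1-\rho}{c_\rho}\,e,\qquad 1+\frac{1+\rho(c_\rho-1)}{c_\rho}\,e,\qquad 1+\rho e+\frac{K\xi}{q\rho}.
\end{align*}
The quantity $\Gamma(\rho)$ is the average of $h(W_k^\rho)-g(\sigma_\rho^2)-h(M_k^\rho)+h(Q_k^\rho|Y)$. Apply Proposition~\ref{prop:facts}(a) to each entropy. The terms in $e$ cancel, and we get
\begin{align}
\Gamma(\rho)=-\frac12\log K-\Delta^W(\rho)+\Delta^M(\rho)-\Delta^Q(\rho)+\frac{K\xi}{2q\rho}.\label{eq:Gamma}
\end{align}
The next two steps bound $\Delta^M$ at each value of $\rho$ using a negative term at the other value.

{\it Step 2: $\Delta^M(\rho_0)\le\Delta^W(\rho_1)$.} Write $M_k^{\rho_0}=\sum_ja_{kj}U_j+\sigma_{\rho_0}Z_k^{\rho_0}$. The matrix $(a_{kj})$ is symmetric, and $\sum_ja_{kj}^2=\frac{K(4K-3)}{4(K-1)}$. The noise in $\sum_j\frac{a_{kj}}{1-\rho_1}W_j^{\rho_1}$ has variance
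\begin{align*}
\frac{q}{4K+2}\cdot\frac{K(4K-3)}{4(K-1)}\le\frac q4=\sigma_{\rho_0}^2.
\end{align*}
So $M_k^{\rho_0}$ has the law of this sum plus an independent Gaussian vector, and the reference variances add up. Proposition~\ref{prop:facts}(c) gives $\Delta(M_k^{\rho_0})\le\sum_j\lambda_{kj}\Delta(W_j^{\rho_1})$, where $(\lambda_{kj})$ is symmetric with row sums at most one. Averaging over $k$ proves the step.

{\it Step 3: a bound on $\Delta^M(\rho_1)$.} Use the splitting \eqref{eq:split}, let $S_u=Y+\sqrt{u-1}\,Z'$, and put $\eta:=2\rho_1$. Define
\begin{align*}
A:=U+\rho_1D_k+G'+\sqrt{u-1}\,Z'+\eta\sigma_{\rho_0}Z_k^{\rho_0},\qquad B:=\sum_jF_j+G''.
\end{align*}
Then $A+B=S_u+\eta Q_k^{\rho_0}-\eta E$. The coefficients of the $U_j$ in $A$ lie in $[0,c_{\rho_1}]$, and $2Kc_{\rho_1}^2\le2K+1$. By Propositions~\ref{prop:gauss} and~\ref{prop:facts}(e), there is a Gaussian vector $G$ of variance $1+b-\frac1{2K}$, independent of $A$, with
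\begin{align*}
\|G-B\|^2\le K^2(2K+5)v^2\chi.
\end{align*}
Take $s_1$ from \eqref{eq:s1} and a fresh noise $Z''$. Since $u+b+q\rho_1^2+s_1=\sigma_{\rho_1}^2$, the vector
\begin{align*}
A+G+\sqrt{s_1}Z''=S_u+\eta Q_k^{\rho_0}+\big(G-B-\eta E+\sqrt{s_1}Z''\big)
\end{align*}
has the law of $M_k^{\rho_1}$. Give the three terms on the right the reference variances $\Sigma+u$, $\eta^2q/2$ and $s_1$, which add up to $Kp+q\rho_1$. Also, $\Delta(Q_k^{\rho_0}|S_u)\le\Delta(Q_k^{\rho_0}|Y,Z')=\Delta(Q_k^{\rho_0}|Y)$. Proposition~\ref{prop:facts}(b) and $s_1\ge1$ now give
\begin{align*}
\Delta^M(\rho_1)\le\Delta_{\Sigma+u}(S_u)+\Delta^Q(\rho_0)+K^2(2K+5)v^2\chi+\eta^2K\xi.
\end{align*}

{\it Step 4.} Average \eqref{eq:Gamma} over $\rho_0$ and $\rho_1$, and use Steps 2 and 3. Discard the nonpositive terms $-\Delta^W(\rho_0)$ and $-\Delta^Q(\rho_1)$. The coefficient of $\xi$ is $\frac K2\big(\frac1q+\frac1{2q\rho_1}+\eta^2\big)\le K$, which proves the proposition.

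\section{Proof of Proposition~\ref{prop:genie}}\label{app:genie}
Apply \eqref{eq:decomp} to $S$ itself, with $v:=t+b(t)=1/J(V)\le2t$. By \eqref{eq:xi} and \eqref{eq:chi}, $\|F\|^2=v$, $\langle U,F\rangle=0$ and $\chi=b'(t)$. Realize $Y=V+\sqrt{1-t}\,Z''$, and set
\begin{align*}
T:=U+\sqrt tZ',\qquad m:=\E[U|T],\qquad \mu:=\mmse(U|T).
\end{align*}

{\it Entropy.} Differentiating the joint density of $(V,T)$ gives $\psi_{V|T}(V)=\psi_V(V)-\bH Z'/\sqrt t$. So $J(V|T)=1/v+\chi/t$, and Proposition~\ref{prop:facts}(d) gives $h(V|T)\ge g(v)-\frac{v\chi}{2t}$. Applying Proposition~\ref{prop:facts}(c) given $T$, we obtain
\begin{align}
h(Y|T)\ge g(\nu)-\frac{v^2\chi}{2t\nu}\ge g(\nu)-2t\chi.\label{eq:g1}
\end{align}

{\it Second moment.} By Proposition~\ref{prop:IMMSE}, the Jacobian of $m$ is $\cov(U|T)/t\succeq0$, and $\bH\succeq(1-v/t)\I\succeq-\I$. Both matrices have moments of all orders. Integration by parts in $V$ gives
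\begin{align*}
\langle F,m\rangle=\frac{v}{nt}\E\,\Tr[\cov(U|T)\bH]\ge-2\mu.
\end{align*}
Hence
\begin{align}
\|Y-m\|^2=1-t+\|F+U-m\|^2=\nu+\mu-2\langle F,m\rangle\le\nu+5\mu.\label{eq:g2}
\end{align}

{\it A bound on $\mu$.} Let $T_i:=U+\sqrt{2t}\,Z_i$ for $i=1,2$, realized so that $T=(T_1+T_2)/2$. The I-MMSE relationship between the SNRs $\frac1{2t}$ and $\frac1t$ gives $I(U;T_1|T_2)\ge\frac{\mu}{4t}$.

Let $B:=F+\sqrt tZ_3$. Then $T_2+B=V+\sqrt{2t}Z_2+\sqrt tZ_3$ is a version of $S_{4t}$. With $w:=v+3t$, the computation that led to \eqref{eq:stam} gives
\begin{align*}
\mmse(U|T_2+B)=w-w^2J(S_{4t})\le b(4t)-b(t).
\end{align*}
By Propositions~\ref{prop:facts}(b) and~\ref{prop:gauss}, $I(T_1;B|T_2)\le\Delta_{v+t}(B|T)\le\frac{v^2\chi}{t(v+t)}\le\frac43\chi$. Using Proposition~\ref{prop:facts}(a),
\begin{align*}
\frac\mu{4t}\le I(U;T_1|T_2)=I(T_1;B|T_2)+h(T_1|T_2,B)-g(2t)\le\frac43\chi+\frac{b(4t)-b(t)}{4t}.
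\end{align*}
So $\mu\le b(4t)-b(t)+6tb'(t)$. Together with \eqref{eq:g1} and \eqref{eq:g2}, this proves \eqref{eq:genie}.

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
In this appendix $O(d)$ denotes $d$ times a constant that depends only on $P$. Let $\nu':=\nu+P$, $E:=Y-m$ and $E_0:=Y_0-m$. Then $\|E_0\|^2\le\nu'+x$. By data processing,
\begin{align*}
0\le\iota:=I(T;Y)-I(T;Y_0)=h(E_0|T)-h(Y|T)-I(X_0;Y_0).
\end{align*}
Proposition~\ref{prop:facts}(a) and \eqref{eq:genie} give $\iota+\Delta_{\nu'}(E_0|T)\le d-x/2$ and $\Delta_\nu(E|T)\le3x/2$. Thus $d\ge0$, and
\begin{align}
x\le2d,\qquad \iota\le d,\qquad \Delta_{\nu'}(E_0|T)\le d,\qquad \Delta_\nu(E|T)\le3d.\label{eq:small}
\end{align}

{\it First claim.} Let $\theta:=\sqrt{\nu/\nu'}$ and $s:=\theta(1-\theta)\nu'$, so that $\sqrt{1+P}-1\le s\le P/2$. Given $T$, both $E$ and $\theta E_0$ are close to $\mathcal N(0,\nu\I)$ by \eqref{eq:small}. Apply Proposition~\ref{prop:facts}(e) to each, and glue the two couplings along $(T,G)$. This gives a vector $E'$ such that $(T,E')$ has the law of $(T,E)$ and $\|E'-\theta E_0\|^2\le O(d)$. With a fresh noise $Z$, put
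\begin{align*}
Y^+:=m+E'+\sqrt sZ,\qquad Q:=E'-\theta E_0+\sqrt sZ.
\end{align*}
By Proposition~\ref{prop:facts}(b), $\Delta_s(Q|T,E_0)\le O(d)$. So, given $T$, the pair $(E_0,Q)$ is within divergence $O(d)$ of two independent Gaussian vectors of variances $\nu'$ and $s$. By the choice of $s$, the invertible map
\begin{align*}
(E_0,Q)\mapsto\big(\theta E_0+Q,\ (1-\theta)E_0-Q\big)=(Y^+-m,\ Y_0-Y^+)
\end{align*}
sends this reference pair to another pair of independent Gaussian vectors. Therefore
\begin{align*}
I(T;Y_0)-I(T;Y^+)\le I(T;Y_0|Y^+)\le\Delta_{(1-\theta)\nu'}(Y_0-Y^+|T,Y^+)\le O(d).
\end{align*}
Adding $\iota\le d$ gives $I(T;Y)-I(T;Y^+)\le O(d)$.

The pair $(T,Y^+)$ has the law of $(T,Y+\sqrt sZ)$. Parts (a) and (b) of Proposition~\ref{prop:facts} give
\begin{align*}
h(Y^+|T)-h(Y|T)\ge\tfrac12\log(1+s/\nu)-x/2,
\end{align*}
while Propositions~\ref{prop:IMMSE} and~\ref{prop:SCPP} give $h(Y^+)-h(Y)\le\frac12\log\big(1+\frac{s}{1+b(1)}\big)$. Subtracting, we get
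\begin{align*}
\log\Big(1+\frac s\nu\Big)-\log\Big(1+\frac{s}{1+b(1)}\Big)\le O(d).
\end{align*}
The function $z\mapsto\log(1+sz)$ has slope at least $\frac{s}{1+s}$ on $[0,1]$, so the first claim follows.

{\it Second claim.} By \eqref{eq:small}, $\Delta_{\nu'}(E+\sqrt PZ|T)\le3d$. As above, there is a vector $E''$ such that $(T,E'')$ has the law of $(T,E+\sqrt PZ)$ and $\|E''-E_0\|^2\le O(d)$. With a fresh noise $Z'$, the vector
\begin{align*}
m+E''+Z'=Y_0+(E''-E_0+Z')
\end{align*}
has the law of $S_{P+2}$. Proposition~\ref{prop:facts}(b) gives $\Delta_{w+1}(S_{P+2})\le\Delta_w(Y_0)+\frac12\|E''-E_0\|^2$, which completes the proof.

\end{document}
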